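\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}

\title{\bf Consistent Answers to Selection Queries under One Read-Once Binary Denial Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider one denial constraint that forbids pairs of distinct tuples by a
conjunction of comparisons between them, in which each attribute of each tuple
is compared at most once. We classify all such constraints by the data
complexity of consistent answers to selection queries. The problem is
first-order definable, NL-complete or co-NP-complete, and the case can be read
off the constraint. The lower bounds assume an attribute that the constraint
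does not mention. If attributes are compared only with themselves, the three
cases correspond to at most one, exactly two, and at least three order
comparisons, whatever the number of equalities and disequalities.
\end{abstract}

\section{Introduction}

Many of the rules used to detect errors in a table speak about two rows at a
time \cite{ChIlPa13}. Such a rule may reveal that two rows cannot both be
right without revealing which one is wrong. Arenas, Bertossi and Chomicki
\cite{ArBeCh99} showed how to query the table without making that decision.
One considers all its {\em repairs}, which here are the maximal subsets obeying
the rule, and accepts an answer as {\em consistent} if each of them returns it.

\begin{example}\label{ex:tax}
Suppose that a higher salary should never come with a lower tax, and that the
table is
\begin{center}
\begin{tabular}{|llll|}
\hline
{\it Name} & {\it Salary} & {\it Tax} & {\it Status}\\\hline
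{\rm Ames} & {\rm 40} & {\rm 6} & {\rm temporary}\\
{\rm Berg} & {\rm 50} & {\rm 8} & {\rm permanent}\\
{\rm Cole} & {\rm 60} & {\rm 5} & {\rm temporary}\\
{\rm Diaz} & {\rm 70} & {\rm 7} & {\rm permanent}\\\hline
\end{tabular}
\end{center}
The repairs are {\rm \{Ames, Berg\}}, {\rm \{Ames, Diaz\}} and
{\rm \{Cole, Diaz\}}. No row belongs to all three. Nevertheless, the query
``is there a temporary employee?'' is true in each of them.
\end{example}

Chomicki and Marcinkowski \cite{ChMa02,ChMa05} studied queries of this kind,
which ask whether some tuple passes a selection. Under one functional
dependency (FD) they obtained a first-order rewriting. They also found one
denial constraint under which the problem is co-NP-complete. That constraint
involves three tuples, whereas an FD involves two. We ask what lies between
these results: {\em which single constraints on two tuples are as easy as an
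FD, and which are already hard?}

We answer this question for {\em read-once} constraints. They forbid pairs of
distinct tuples $t,s$ by a conjunction of comparisons $t.A\mathrel{\theta}s.B$
in which no term occurs twice. There are three levels of complexity. The lower
bounds, here and below, assume that the relation has an attribute which the
constraint does not mention, such as {\it Status} above.

\begin{example}
Each line gives a forbidden condition and its level.
\[\begin{array}{ll}
t.{\it Name}=s.{\it Name}\wedge t.{\it Phone}\neq s.{\it Phone}\wedge
 t.{\it Mail}\neq s.{\it Mail} & \mbox{\rm first-order}\\
t.{\it Salary}>s.{\it Salary}\wedge t.{\it Tax}<s.{\it Tax}
 & \mbox{\rm NL-complete}\\
t.{\it Room}=s.{\it Room}\wedge t.{\it From}<s.{\it To}\wedge
 s.{\it From}<t.{\it To} & \mbox{\rm NL-complete}\\
t.{\it Age}>s.{\it Age}\wedge t.{\it Rank}>s.{\it Rank}\wedge
 t.{\it Pay}<s.{\it Pay} & \mbox{\rm co-NP-complete}\\
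t.{\it Manager}=s.{\it Name}\wedge t.{\it Salary}>s.{\it Salary}
 & \mbox{\rm co-NP-complete}
\end{array}\]
The last line is the rule with which \cite{ChMa02} introduces denial
constraints.
\end{example}

At the two lower levels we can also count the repairs and find a repair of
least or greatest weight in polynomial time. We do not classify constraints
that contain constants, compare two attributes of the same tuple, or compare
one term with two others.

The closest earlier classifications concern sets of FDs. Those equivalent to a
set whose left-hand sides form a chain are the tractable ones, both for
counting repairs \cite{LiKiWi21} and for finding a repair that avoids given
tuples \cite{FaKo22}. Livshits et al.\ \cite{Liv21} classify single
equality-generating dependencies with two binary atoms for a different
problem, that of finding a largest repair. The second and third rules above
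lead to permutation graphs and interval graphs, for which polynomial time
follows from algorithms for independent domination \cite{FaKe85,Far82}. Our
upper bounds allow, in addition, any number of disequalities and of cyclically
permuted equalities. They combine a rank argument of the kind used for skew
set-pair inequalities \cite{Alon85} with the representative neighborhoods of
\cite{BeVa13,BuTeVa13}. Our co-NP lower bounds start from a theorem of Casel
et al.\ \cite{Cas19} and use Schnyder's results on planar graphs
\cite{Sch89,Sch90}.

\section{Basic Notions}

There is one relation symbol $R$, and instances are finite. Each attribute
ranges either over an infinite set of uninterpreted constants or over the
rational numbers. Comparisons respect these types, and order comparisons apply
to numbers only.

\begin{definition}
A {\em read-once constraint} $f$ is a sentence
\[\forall t,s.\ \neg[R(t)\wedge R(s)\wedge t\neq s\wedge\psi(t,s)],\]
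where $\psi$ is a conjunction of comparisons $t.A\mathrel{\theta}s.B$ with
$\theta\in\{=,\neq,<,\leq,>,\geq\}$, and each term $t.A$ or $s.B$ occurs in
$\psi$ at most once.
\end{definition}

In \cite{ChMa02} the two tuples are not required to be distinct. This makes no
difference when $\psi(t,t)$ is unsatisfiable, for example when $\psi$ contains
$t.A\neq s.A$ or $t.A>s.A$.

\begin{definition}
Distinct tuples $t,s$ {\em conflict} if $\psi(t,s)\vee\psi(s,t)$. The
{\em conflict graph} of an instance $r$ joins the conflicting tuples of $r$,
and its maximal independent sets are the {\em repairs} of $r$. For a sentence
$Q$, we let $D_{f,Q}$ be the set of instances all of whose repairs satisfy $Q$.
\end{definition}

A {\em selection query} is a Boolean combination of sentences
$\exists t[R(t)\wedge\phi(t)]$, where $\phi$ is a quantifier-free formula built
from comparisons, possibly with constants. Ground quantifier-free queries are
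a special case. An attribute is {\em spare} if it does not occur in $\psi$. If
$R$ has a spare attribute $M$, we fix a constant $c$ and put
\[Q_0\equiv\exists t[R(t)\wedge t.M=c].\]

We picture $\psi$ as a directed graph on the attributes, with an {\em arc}
$A\to B$ labeled $\theta$ for each comparison $t.A\mathrel{\theta}s.B$. Thus
there are equality arcs, disequality arcs and order arcs. At most one arc
enters and at most one leaves each attribute. A loop counts as a cycle. If we
disregard the difference between strict and weak inequalities, two order arcs
forming a cycle are of one of two kinds:
\begin{itemize}
\item an {\em overlap pair} $t.A<s.B\wedge s.A<t.B$;
\item a {\em parallel pair} $t.A<s.B\wedge t.B<s.A$, or the same with $>$ in
both places.
\end{itemize}

\begin{definition}
The constraint $f$ is {\em closed} if every equality arc lies on a cycle of
equality arcs. It is {\em exceptional} if it is closed, every arc lies on a
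cycle of length at most two, and the order arcs are exactly one loop and one
overlap pair.
\end{definition}

\section{Data Complexity under One Constraint}

We fix $f$ and $Q$ and take the instance as the input. The set $D_{f,Q}$ is
always in co-NP, because a repair falsifying $Q$ can be guessed and verified.
The following theorem collects Theorems \ref{t:fo}--\ref{t:three}.

\begin{theorem}\label{t:main}
Let $f$ be a read-once constraint.
\begin{enumerate}
\item If $f$ is closed and has at most one order arc, then $D_{f,Q}$ is
first-order definable for every selection query $Q$.
\item Suppose that $f$ is exceptional, or that $f$ is closed and has exactly
two order arcs, which contain a cycle. Then $D_{f,Q}$ is in NL for every
selection query $Q$. If there is a spare attribute, then $D_{f,Q_0}$ is
NL-complete and is not first-order definable.
\item In all other cases, if there is a spare attribute, then $D_{f,Q_0}$ is
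co-NP-complete.
\end{enumerate}
\end{theorem}

A satisfiable conjunction of comparisons $t.A\mathrel{\theta}s.A$ becomes
read-once when the comparisons on each attribute are merged. All its arcs are
then loops, so its level depends only on whether there are at most one, two,
or at least three order arcs.

\subsection{Positive results}

A {\em matching of size $q$} in a binary relation $\rho$ consists of pairs
$(t_1,s_1),\ldots,(t_q,s_q)$ such that $\rho(t_i,s_j)$ holds if and only if
$i=j$. The {\em width} of $\rho$ is the largest size of a matching. The width
of a union is at most the sum of the widths: divide the pairs of a matching
according to the relation they belong to.

Call a relation {\em $k$-simple} if it has the form
\[\alpha(t)\wedge\beta(s)\wedge g_0(t)\mathrel{\theta}h_0(s)\wedge
\bigwedge_{l=1}^{k}g_l(t)\neq h_l(s),\]
where $\theta$ is an order comparison and the conditions $\alpha,\beta$ and
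functions $g_l,h_l$ are arbitrary. The order comparison may be the trivial one
$0\leq 0$.

\begin{lemma}\label{l:rank}
A $k$-simple relation has width at most $2^k$.
\end{lemma}

\begin{proof}
We may assume that all values are numbers and that $\theta$ is $<$ or $\leq$.
Index a matching so that $g_0(t_1)\leq\cdots\leq g_0(t_q)$. For $i<j$ the pair
$(t_i,s_j)$ satisfies $\alpha$, $\beta$ and the order comparison, so it
violates a disequality. Hence the $q\times q$ matrix with entries
\[\prod_{l=1}^{k}\bigl(g_l(t_i)-h_l(s_j)\bigr)\]
is triangular with a nonzero diagonal. Expanding the product writes it as a
sum of $2^k$ matrices of rank at most one. Thus $q\leq 2^k$.
\end{proof}

\begin{lemma}\label{l:rep}{\rm \cite{BeVa13}}
If $\rho$ has width at most $w$, then every finite set $X$ has a subset of
size at most $w$ with the same image under $\rho$.
\end{lemma}

\begin{proof}
In a minimal subset with the same image, each $t$ is related to some $s$ to
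which no other member is related. These pairs form a matching.
\end{proof}

Now let $f$ be closed, and let $E$ be the set of attributes on its equality
arcs. Together the equalities say that $s[E]=\gamma(t[E])$, where $\gamma$
permutes the coordinates. Let $m$ be the order of this permutation. Put two
tuples of $r$ in the same {\em block} if their projections on $E$ are in the
same orbit of $\gamma$. Being in the same block is a quantifier-free condition.
Conflicts occur only within blocks, so a repair of $r$ is a union of
independently chosen repairs of the blocks.

Inside a block, the conjunction of the equalities is a disjunction of at most
$m$ conditions $t[E]=a\wedge s[E]=\gamma(a)$. We let $k$ be the number of
disequality arcs plus one. The extra one accounts for $t\neq s$.

\begin{theorem}\label{t:fo}
If $f$ is closed and has at most one order arc, then $D_{f,Q}$ is first-order
definable for every selection query $Q$.
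\end{theorem}

\begin{proof}
On a block, the conflict relation is a union of at most $2m$ relations that
are $k$-simple. By Lemma \ref{l:rank} its width is at most $w=m2^{k+1}$. A
repair $I$ of the block consists of exactly those tuples of the block that
have no neighbor in $I$. By Lemma \ref{l:rep}, therefore, there are
$x_1,\ldots,x_w\in I$, not necessarily distinct, such that $I$ equals
\[I(\bar x)=\{y\in r: y \mbox{ is in the block of $x_1$ and conflicts with no }
x_i\}.\]
Membership in $I(\bar x)$ is first-order expressible. So is the statement that
$I(\bar x)$ is a maximal independent subset of a given block.

Write $\neg Q$ as a disjunction of sentences of the form ``no tuple satisfies
$\phi_0$, and each of $\phi_1,\ldots,\phi_j$ is satisfied by some tuple''. Some
repair satisfies such a sentence if and only if there are
$u_1,\ldots,u_j\in r$ with $\phi_1(u_1),\ldots,\phi_j(u_j)$ and the following
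property. For every $y\in r$ there is $\bar x\in r^w$ such that $I(\bar x)$ is
a repair of the block of $y$, contains no tuple satisfying $\phi_0$, and
contains every $u_i$ belonging to that block. This is a first-order condition
on $r$.
\end{proof}

\begin{theorem}\label{t:nl}
If $f$ is as in case 1 or 2 of Theorem \ref{t:main}, then $D_{f,Q}$ is in NL
for every selection query $Q$. Moreover, in polynomial time one can count the
repairs and, given weights on the tuples, find a repair of least or greatest
weight.
\end{theorem}

\begin{proof}
{\em Exceptional constraints.} We first reduce these to the other part of
case 2. An exceptional $\psi$ has the form
\[\sigma(t,s)\wedge t.A\mathrel{\theta_1}s.B\wedge s.A\mathrel{\theta_2}t.B
\wedge t.C\mathrel{\theta}s.C,\]
where $\theta_1,\theta_2\in\{<,\leq\}$ and $\sigma$ consists of equalities and
disequalities and is symmetric in $t,s$. If $\theta_1=\theta_2$, the conflicts
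do not change when a strict loop on $C$ is replaced by $t.C\neq s.C$ or a weak
one is dropped.

Otherwise, exchanging $t$ with $s$ and negating the values of $C$ as needed,
assume that $\theta_1$ is $<$, $\theta_2$ is $\leq$, and $\theta$ is $>$ or
$\geq$. Order pairs lexicographically. Then distinct $t,s$ conflict if and
only if
\[\sigma(t,s)\wedge(t.A,t.C)\leq(s.B,s.C)\wedge(s.A,s.C)\leq(t.B,t.C)
\wedge\delta,\]
where $\delta$ is $t.C\neq s.C$ for strict $\theta$ and
$(t.A,t.B)\neq(s.B,s.A)$ for weak $\theta$. Indeed, for $t.C>s.C$ this formula
is equivalent to $\psi(t,s)$, and for $t.C<s.C$ to $\psi(s,t)$. For $t.C=s.C$
it is false if $\theta$ is strict. If $\theta$ is weak, it then says that
$\sigma$, $t.A\leq s.B$ and $s.A\leq t.B$ hold and at least one of the two
inequalities is strict, as required. Storing the ranks of these pairs in new
columns, which takes logarithmic space, gives the same conflict graph under a
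closed constraint whose only order arcs are an overlap pair.

{\em Ordering the tuples.} If there are two order arcs, choose a cycle of order
arcs and let $\mu(t)$ be the least value of $t$ on its one or two attributes.
If there are fewer, let $\mu(t)=0$. List $r$ as $t_1,\ldots,t_n$, block by
block, with $\mu$ nondecreasing in each block. Put $L_i=\{t_1,\ldots,t_i\}$ and
$U_i=r-L_i$. We claim that the conflict relation between $L_i$ and $U_i$ has
width at most a constant $w$ depending only on $f$.

Only the block of $t_i$ can meet both sets. With at most one order arc, the
bound in the proof of Theorem \ref{t:fo} applies. With two, let $x=\mu(t_i)$
and consider $t\in L_i$ and $s\in U_i$ in that block. Split into a bounded
number of cases by fixing $t[E]$, $s[E]$, and whether each value of $t$ and of
$s$ on the cycle is below, equal to or above $x$. These are conditions on
single tuples. In each case some attribute $A$ of the cycle has $t.A\leq x$,
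while all values of $s$ on the cycle are at least $x$. Each of $\psi(t,s)$ and
$\psi(s,t)$ compares $t.A$ with one of these values, and the outcome is
determined by the case. Only one order comparison remains in each. The
relation is thus a bounded union of $k$-simple relations, and the claim
follows from Lemma \ref{l:rank}.

{\em Repairs as paths.} The rest adapts the dynamic program of
\cite{BuTeVa13}. Order sets of tuples by size and then lexicographically. For
$X\subseteq L_i$ let $\lambda_i(X)$ be the first subset of $L_i$ that has the
same neighbors in $U_i$ as $X$. For $Y\subseteq U_i$ define
$\nu_i(Y)\subseteq U_i$ symmetrically. By Lemma \ref{l:rep} these sets have at
most $w$ elements.

Form a directed graph on the triples $(i,X,Y)$ with $X=\lambda_i(X)$ and
$Y=\nu_i(Y)$. Draw an edge from $(i-1,X,Y)$ to $(i,X',Y')$, labeled
$Z\subseteq\{t_i\}$, when
\begin{enumerate}
\item $X'=\lambda_i(X\cup Z)$ and $Y=\nu_{i-1}(Y'\cup Z)$, and
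\item $t_i\in Z$ if and only if $t_i$ has no neighbor in $X\cup Y'$.
\end{enumerate}
Take a path from $(0,\emptyset,\emptyset)$ to $(n,\emptyset,\emptyset)$, and
let $I$ be the union of its labels. By the first condition, using forward
induction for $X$ and backward induction for $Y$, its $i$-th node is
$(i,\lambda_i(I\cap L_i),\nu_i(I\cap U_i))$. The second condition then says
that $t_i\in I$ exactly when $t_i$ has no neighbor in $I$. So $I$ is a repair.
Conversely, for each repair these nodes form such a path. Paths and repairs
are therefore in bijection.

The graph can be computed in logarithmic space. A machine can guess a path
while recording which selections of $Q$ are met by its labels. Hence the
complement of $D_{f,Q}$ is in NL, and NL is closed under complement. The other
assertions amount to counting and optimizing paths in an acyclic graph.
\end{proof}

Both theorems remain true if the conjunct $t\neq s$ is omitted from $f$. One
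first discards the tuples satisfying $\psi(t,t)$.

We turn to the lower bounds, for which a spare attribute $M$ is assumed.

\subsection{Two order comparisons, one cycle}

\begin{definition}
A {\em marked graph} is a graph $G$ with a set $P$ of marked vertices. It is
{\em avoidable} if some maximal independent set is disjoint from $P$.
\end{definition}

Equivalently, some independent set of unmarked vertices contains a neighbor of
every marked vertex. We call such a set a {\em witness}.

To {\em realize} $G$ is to assign distinct tuples $t_v$ to its vertices,
ignoring $M$, so that their conflict graph is $G$. We then put $c$ in column
$M$ of the marked tuples and another constant in the rest. The resulting
instance is outside $D_{f,Q_0}$ if and only if $(G,P)$ is avoidable. We write
all values as numbers. In uninterpreted attributes they are to be renamed
injectively.

\begin{lemma}\label{l:order}
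Let $f$ be closed and let $\omega$ be the conjunction of its order comparisons,
of which there is at least one. Suppose that each vertex $v$ of $G$ is given
values $t_v$ on the attributes of $\omega$, so that for $u\neq v$ no comparison
in $\omega(t_u,t_v)$ has equal sides, and $uv$ is an edge if and only if
$\omega(t_u,t_v)\vee\omega(t_v,t_u)$. Then $G$ can be realized.
\end{lemma}

\begin{proof}
Scale the given values to integers and put $0$ in all other attributes. In the
$i$-th of the $n$ tuples, add $i/(n+1)$ to every attribute outside $E$. Since
$f$ is closed, only equality arcs touch $E$. Between distinct tuples all
equalities and disequalities now hold, and the order comparisons are
unchanged.
\end{proof}

\begin{lemma}\label{l:nl}
Avoidability is NL-hard for each of the following kinds of graphs, given by
their coordinates:
\begin{itemize}
\item[(a)] intersection graphs of intervals;
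\item[(b)] graphs on points of the plane, where two points are adjacent if they
are incomparable in the coordinatewise order;
\item[(c)] bipartite graphs on points and intervals of the line, where a point
is adjacent to the intervals containing it.
\end{itemize}
\end{lemma}

\begin{proof}
We reduce from the NL-complete problem of deciding whether $n$ is reachable
from $1$ in a directed graph $H$ on $\{1,\ldots,n\}$, $n\geq 2$, all of whose
edges $(u,v)$ have $u<v$.

(a) Take marked intervals $[i+0.4,i+0.6]$ for $1\leq i<n$, and an unmarked
interval $[u+0.1,v-0.1]$ for each edge $(u,v)$. A witness is a set of edges
spanning each segment $[i,i+1]$ exactly once, that is, a path from $1$ to $n$.

(b) Let $\varepsilon=1/(5n)$. For the vertices and edges of $H$ take the
unmarked points
\[z_v=(v-\tfrac14,\,v+\tfrac14),\qquad
z_{uv}=(u-\varepsilon v,\,v-\varepsilon u).\]
For $1\leq i,j<n$ take the marked point
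$m_{ij}=(i+\frac12+\varepsilon j,\,j+\frac12+\varepsilon i)$. Maximal
independent sets are maximal chains, and all of these lead from $z_1$ to $z_n$.
The {\em column} and {\em row} of an unmarked point are its rounded
coordinates. Column $u$ consists of $z_u$ and, greater than it, the pairwise
incomparable points $z_{uv}$. Row $v$ consists of $z_v$ and, smaller than it,
the pairwise incomparable points $z_{uv}$.

In a maximal chain without marked points, consecutive points share a row or a
column. Otherwise $m_{ij}$ would lie between them, where $i$ and $j$ are the
column and row of the first. So the chain has the form
$z_1,z_{1v},z_v,\ldots,z_n$ and describes a path. Conversely, the chain of a
path is maximal. A point between two consecutive members would be unmarked and
would lie in their common row or column, and there is no such point.

(c) List the pairs $u<v$ of vertices lexicographically as $(u_j,v_j)$,
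$0\leq j<J$, and let $L=2nJ$. On $\{1,\ldots,L\}$ allow a {\em long jump} from
each $i\leq L-n$ to $i+n$, and a {\em short jump} from $2nj+u_j$ to $2nj+v_j$
whenever $(u_j,v_j)$ is an edge. Long jumps preserve the residue modulo $n$,
and the edges of any path in $H$ occur in the order of the list. Hence jumps
lead from $1$ to $L$ if and only if $n$ is reachable from $1$.

Take the unmarked points $1,\ldots,L$ and the marked points $i+\frac12$ for
$1\leq i<L$. Take an unmarked interval $[a+\frac14,b-\frac14]$ for each jump
from $a$ to $b$, and a marked interval $[i-\frac14,i+n-\frac34]$ for each
$1\leq i\leq L-n+1$. The points and intervals of a sequence of jumps from $1$
to $L$ form a witness.

Conversely, take a witness and add the points $1$ and $L$ to it, which
preserves independence. Let $a<b$ be consecutive points in it. The marked
intervals force $b-a\leq n$. The marked points between $a$ and $b$ must be
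covered by jumps lying within $[a,b]$. If one of these jumps is long, it goes
from $a$ to $b$. Otherwise there is just one, as two short jumps do not fit,
and again it goes from $a$ to $b$.
\end{proof}

\begin{theorem}\label{t:nlhard}
If $f$ is as in case 2 of Theorem \ref{t:main} and there is a spare attribute,
then $D_{f,Q_0}$ is NL-complete and is not first-order definable.
\end{theorem}

\begin{proof}
We apply Lemma \ref{l:order} to the graphs just constructed. Their coordinates
produce no ties in the comparisons below.

If there is an overlap pair, use (a), storing the left end of an interval in
$A$ and the right end in $B$. If $f$ is exceptional, give all tuples different
values on the loop, so that its comparison holds in one of the two directions.

Otherwise, if one of the two order arcs is a loop, use (b). Store the first
coordinate on the loop and the second at both ends of the other arc. Choose
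the signs so that $\omega$ says that the first coordinate increases and the
second decreases.

There remains a parallel pair, say with $<$ (for $>$, negate all values). Use
(c). For a large integer $K$, store a point $x$ as $(A,B)=(x,K-x)$ and an
interval $[a,b]$ as $(K-a,b)$. Then $\omega$ fails between two points and
between two intervals. From a point to an interval it says $a<x<b$. From an
interval to a point it says $b<x<a$, which is false.

These reductions take logarithmic space, and NL is closed under complement.
Also, the instance for $H$ can be obtained from the instance for the graph
with all edges $u<v$ by deleting one tuple for each missing edge. A
first-order definition would therefore give constant-depth circuits of
polynomial size for reachability, and hence for parity. This is impossible
\cite{FuSaSi84}.
\end{proof}

\subsection{One path of equalities}

The {\em incidence graph} of a graph $H$ has a vertex for every vertex and
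every edge of $H$, and joins each edge to its two ends. A {\em level drawing}
of a graph places its vertices on horizontal lines numbered by integers, so
that edges are straight, join consecutive lines, and do not cross.

\begin{lemma}\label{l:np}
Avoidability is NP-hard (a) for incidence graphs of planar bipartite graphs,
and (b) for graphs given with a level drawing.
\end{lemma}

\begin{proof}
By \cite[Theorem 3]{Cas19}, it is NP-complete to decide whether a planar graph
has a maximal independent set inside a given set of vertices. This is
avoidability for planar graphs. Edges between marked vertices do not affect
witnesses, and we delete them.

We show that any edge $uv$ can be replaced by a path $u,a,b,d,v$ without
changing the answer. If $u$ and $v$ are unmarked, mark $b$. A witness must now
contain $a$ or $d$, which is possible exactly when it does not contain both
$u$ and $v$. If $u$ is marked, mark $d$. A witness must now contain $b$ or $v$,
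so it can contain the new neighbor $a$ of $u$ exactly when it contains the old
neighbor $v$. No two marked vertices become adjacent, so the step can be
repeated. Thus each edge can be replaced by a path of any length congruent to
$1$ modulo $3$.

(a) Use length $4$ everywhere. The result is the incidence graph of the planar
bipartite graph obtained by subdividing every original edge once.

(b) Compute a planar straight-line drawing on an integer grid of polynomial
size \cite{Sch90}. By a linear transformation, make the heights of the
vertices distinct multiples of $5$, still polynomially bounded. Subdivide each
edge at every integer height. This gives a level drawing in which every
original edge is a rising path of length at least $5$.

Let $xy$ be the second or fourth edge of such a path. It shares no end with
another edge between the same two lines. We may therefore replace it, without
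crossings, by a path $x,y',x',y$, where $y'$ is just left of $y$ and $x'$ is
just right of $x$. In this way the length can be increased by $0$, $2$ or $4$,
and one of these choices makes it congruent to $1$ modulo $3$.
\end{proof}

\begin{theorem}\label{t:open}
If $f$ is not closed and there is a spare attribute, then $D_{f,Q_0}$ is
co-NP-complete.
\end{theorem}

\begin{proof}
There is a path of equality arcs $A_0\to\cdots\to A_q$, with $q\geq 1$ and
distinct attributes, such that no equality arc enters $A_0$ or leaves $A_q$.
We realize the incidence graph of a bipartite graph with sides $X$ and $Y$,
whose vertices we name by distinct numbers in $(0,1)$. Layer $0$ is $X$, layer
$1$ is the set of edges, and layer $2$ is $Y$.

Call $(i,A)$ a {\em position}; it stands for attribute $A$ in layer $i$. For
each arc $A\to B$ and each $i\in\{0,1\}$, link $(i,A)$ to $(i+1,B)$. The links
form disjoint paths. So we can assign integers to the positions in such a way
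that all order links hold strictly, and two positions get the same integer
exactly when they are connected by equality links. Give every tuple the
integers of its layer. Then
\begin{itemize}
\item for $x\in X$, add $x$ to $A_{q-1}$;
\item for an edge $xy$, add $x$ to $A_q$ and $y$ to $A_0$;
\item for $y\in Y$, add $y$ to $A_1$.
\end{itemize}

Suppose that $\psi(t,s)$ holds, with $t$ in layer $i$ and $s$ in layer $j$.
Since $t.A_0=s.A_1$, equality links connect $(i,A_0)$ and $(j,A_1)$, and so
$j=i+1$. From one layer to the next, all order comparisons and disequalities
hold, because their integer parts decide them. From layer $0$ to layer $1$ the
only equality that can fail is $A_{q-1}\to A_q$, and it holds exactly when the
vertex is an end of the edge. From layer $1$ to layer $2$ the same is true of
$A_0\to A_1$. Now apply Lemma \ref{l:np}(a).
\end{proof}

\subsection{Two order comparisons, no cycle}

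\begin{theorem}\label{t:two}
If $f$ is closed and has exactly two order arcs, these contain no cycle, and
there is a spare attribute, then $D_{f,Q_0}$ is co-NP-complete.
\end{theorem}

\begin{proof}
The order arcs are either $A\to B\to C$ on three attributes, or $A\to B$ and
$B'\to C$ on four. In the latter case we store the same value in $B$ and $B'$.
Thus $\omega$ is $t.A\mathrel{\theta}s.B\wedge t.B\mathrel{\theta'}s.C$. We
will have no ties, so we treat both comparisons as strict. After negating all
values if necessary, $\theta$ is $<$.

Take a graph with a level drawing and direct its edges upward. Number its
vertices $b(v)=2,4,6,\ldots$ line by line from the bottom, and from left to
right in each line. As in the queue layouts of \cite{HeRo92}, the absence of
crossings implies that, for any edges $(u,v')$ and $(u',v)$,
\begin{equation}\label{e:queue}
b(u')<b(u)\ \Rightarrow\ b(v)\leq b(v').
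\end{equation}
If $\theta'$ is $>$, put $t_v.B=b(v)$. If $\theta'$ is $<$, put $t_v.B=b(v)$ on
even lines and $t_v.B=-b(v)$ on odd lines. In both cases such edges satisfy
\begin{equation}\label{e:twist}
t_u.B\mathrel{\theta'}t_{u'}.B\ \Rightarrow\ t_v.B\leq t_{v'}.B.
\end{equation}
For $>$ this is (\ref{e:queue}). For $<$ it follows from (\ref{e:queue}) if
$u,u'$ are both on odd lines, and from (\ref{e:queue}) with the two edges
exchanged if both are on even lines. Otherwise the premise forces $u$ to be on
an odd line and $u'$ on an even one, and then $t_v.B<0<t_{v'}.B$.

Let $t_v.A$ be one less than the least $B$-value of a successor of $v$. If
$\theta'$ is $>$, let $t_v.C$ be one less than the least $B$-value of a
predecessor of $v$. If $\theta'$ is $<$, let it be one more than the greatest.
When there is no successor, or no predecessor, use an odd number for which the
corresponding comparison always fails. Every comparison is between an odd and
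an even number, so there are no ties.

If $(u,v)$ is an edge, then $\omega(t_u,t_v)$ holds. Conversely, suppose that
$\omega(t_u,t_v)$ holds. By the first comparison, $u$ has a successor $v'$ with
$t_{v'}.B\leq t_v.B$. By the second, $v$ has a predecessor $u'$ with $u'=u$ or
$t_u.B\mathrel{\theta'}t_{u'}.B$. In the latter case (\ref{e:twist}) gives
$v=v'$. Either way $(u,v)$ is an edge. Lemmas \ref{l:order} and \ref{l:np}(b)
complete the proof.
\end{proof}

\subsection{Three order comparisons}

Let $G$ be the incidence graph of a planar graph with vertex set $V_0$ and
edge set $V_1$. Schnyder \cite{Sch89} proved that there are injective maps
$p_1,p_2,p_3$ from $V_0\cup V_1$ to $\{1,\ldots,|V_0|+|V_1|\}$ such that
\[p_i(x)<p_i(y)\mbox{ for }i=1,2,3\quad\Longleftrightarrow\quad
x\in V_0,\ y\in V_1\mbox{ and $x$ is an end of $y$}.\]
They can be computed in polynomial time \cite{Sch89,Sch90}.

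\begin{theorem}\label{t:three}
If $f$ is closed, has at least three order arcs and is not exceptional, and
there is a spare attribute, then $D_{f,Q_0}$ is co-NP-complete.
\end{theorem}

\begin{proof}
By Lemma \ref{l:np}(a) it suffices to realize $G$. Position $(i,A)$ now stands
for attribute $A$ in the tuples of $V_i$. An arc $A\to B$ {\em owns} the
positions $(0,A)$ and $(1,B)$. No position has two owners.

To {\em feed} a map $p$ to an order arc is to store $p(x)$ in the owned
position of every tuple $t_x$; if the label is $>$ or $\geq$, we store $-p(x)$
instead. Feed $p_1,p_2,p_3$ to three order arcs, chosen arbitrarily unless
specified below, and $p_1$ to the others. Store $0$ in the positions owned by
equality arcs. Call the remaining positions {\em free}, and fill them with
nonzero values that are all different. Then
\begin{equation}\label{e:forward}
\mbox{for $u\in V_0$ and $v\in V_1$:}\qquad
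\psi(t_u,t_v)\ \Longleftrightarrow\ uv\mbox{ is an edge of }G.
\end{equation}
This stays true if we {\em shift} an equality or order arc, that is, add one
constant to both its positions. We have to prevent further conflicts from
arising within $V_0$, within $V_1$, or in the direction from $V_1$ to $V_0$.

{\em Case 1: there is an equality or order arc $A\to B$, with $A\neq B$, but no
equality or order arc $B\to A$.} The positions $(0,B)$ and $(1,A)$ are not
owned by this arc, and no equality or order arc owns both. So we can move them
independently, by shifting their owners or by choosing free values. If the
label of $A\to B$ is $=$, $<$ or $\leq$, put the values in $(0,B)$ below, and
those in $(1,A)$ above, all values in $(0,A)$ and $(1,B)$. For $>$ or $\geq$ do
the opposite. The comparison $A\to B$ can then hold only from $V_0$ to $V_1$,
and $G$ is realized.

If Case 1 does not apply, all equality and order arcs lie on cycles of length
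at most two that consist of such arcs. Since $f$ is closed, the order arcs
split into loops, parallel pairs and overlap pairs. In each pair, let $p$ be
fed to $A\to B$ and $p'$ to $B\to A$, and shift the latter arc by a constant
$K$ of large absolute value. The values of $(A,B)$ are then as follows, up to
a common sign in the case of a parallel pair with $>$.
\[\begin{array}{l|cc}
 & V_0 & V_1\\\hline
\mbox{parallel pair} & (p,\ p'+K) & (p'+K,\ p)\\
\mbox{overlap pair} & (p,\ K-p') & (K-p',\ p)
\end{array}\]
Call an order arc {\em plain} if it is a loop or belongs to a parallel pair.
Substituting the stored values gives two facts.
\begin{itemize}
\item[(i)] If $\psi(t_x,t_y)$ holds, then $p(x)\leq p(y)$ for every map $p$ fed
to a plain arc.
\item[(ii)] Between $u\in V_0$ and $v\in V_1$, in either direction, an overlap
pair holds exactly when $p(u)<p(v)$ and $p'(u)<p'(v)$. It fails within $V_1$ if
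$K>0$, and within $V_0$ if $K<0$.
\end{itemize}

{\em Case 2: there is no overlap pair.} By (i), if $x\neq y$ and
$\psi(t_x,t_y)$ holds, then $p_i(x)<p_i(y)$ for all three $i$. So $xy$ is an
edge.

{\em Case 3: there are at least two overlap pairs.} Feed $p_1,p_2$ to one, with
$K>0$, and $p_3,p_1$ to another, with $K<0$. By (ii), every conflict is an edge
of $G$.

In the remaining cases there is exactly one overlap pair. Feed $p_1,p_2$ to it,
with $K>0$, which excludes conflicts within $V_1$. Feed $p_3$ to a plain arc.

{\em Case 4: there is a second plain arc.} Feed to it, instead of $p_1$, the
map equal to $-p_3$ on $V_0$ and to $0$ on $V_1$. This preserves
(\ref{e:forward}). By (i), $\psi$ fails from $V_1$ to $V_0$ and between
distinct members of $V_0$.

{\em Case 5: there is just one plain arc.} It is a loop. As $f$ is not
exceptional, some arc $C\to C'$ lies on no cycle of length at most two. It must
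be a disequality arc, and all positions of $C$ and $C'$ are free. Store $0$ in
$(0,C)$, $(0,C')$ and $(1,C)$. Then $t.C\neq s.C'$ fails whenever $s$
represents a member of $V_0$. Statement (\ref{e:forward}) is preserved, since
only an arc $C\to C$ or $C'\to C$ could own two of these three positions, and
there is no such arc.
\end{proof}

\end{document}
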